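# The Value of Randomization in Network Flow Interdiction with Imperfect Inspections

Claude

*Autonomous unpublished manuscript*

## Abstract

Checkpoints on smuggling routes are opened at random because smugglers learn to avoid fixed ones. When inspections never fail, randomizing $k$ checkpoints lowers the surviving flow by a factor of at most $k+1$. This paper measures the benefit in the Network Flow Interdiction Game of Guo, An, Zick and Miao when all inspections succeed with a common probability $\tau\in(0,1)$. Let $\delta$ be the fraction of the maximum flow that survives in equilibrium. We show that: i) on directed networks, the benefit can be exponential in $k$; ii) $\lambda k$ fixed checkpoints, with several allowed per station, let through a fraction at most $\delta^{1-\mathrm e^{-\lambda}}$ up to a logarithmic factor, and this exponent is optimal for every $\tau$ and $\lambda$; iii) with one checkpoint per station, the optimal exponent is the same for $\lambda\le 1/4$, and for every $\lambda$ its distance from 1 lies between $\frac1{2(1+\lambda)}$ and $\frac1{1+\lambda}$; iv) no constant multiple of the budget replaces randomization, even on undirected networks with stations at nodes.

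## 1 Introduction

A defender who moves her checkpoints unpredictably must maintain many stations and keep her schedule secret. A fixed deployment needs neither, so she should know what the extra effort buys. Guo *et al.* [2016] introduced the *Network Flow Interdiction Game* (*NFIG*), in which a smuggler routes flow through a capacitated network and each operated station removes a fraction of the flow passing it. They compute optimal mixed strategies by *Column and Constraint Generation* (*CCG*) and compare them with randomized heuristics. They do not compare them with the best fixed deployment. We ask:

> *If $k$ randomized, imperfect checkpoints let through a fraction $\delta$ of the traffic, how much must $k$ fixed checkpoints let through? How much does a larger budget help?*

**Our Contributions:** We assume a common inspection probability $\tau\in(0,1)$ and prove the following.

i) If fixed checkpoints may share a station, the worst-case answer is $\delta^{1-1/\mathrm e}$, up to lower-order terms in the exponent. With $\lambda k$ fixed checkpoints the exponent is exactly $1-\mathrm e^{-\lambda}$, whatever the value of $\tau$.

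ii) If they may not share a station, the exponent is still $1-\mathrm e^{-\lambda}$ for $\lambda\le1/4$. For all $\lambda$ we determine its distance from 1 within a factor of two. That distance decays like $1/\lambda$ instead of exponentially.

iii) Directed networks with $O(k^2/(1-\tau))$ nodes already have a gap exponential in $k$. For $k=4$ the gap is unbounded as $\tau\to1$, although it is at most 5 at $\tau=1$.

iv) On undirected networks with stations at nodes, the exponent stays below 1 for every $\lambda$.

**Related Work:** The closest result is due to Bertsimas *et al.* [2016]. For perfect interdiction of $k$ edges, they prove that the ratio of the deterministic to the randomized value is at most $k+1$, and that this is tight. Their method of truncating capacities underlies our Proposition 2. A related trade-off between budget and residual flow appears in [Burch *et al.*, 2003]. Later work on the perfect model concerns computational hardness [Disser and Matuschke, 2020; Matuschke, 2025]. Imperfect detection has been studied for a single evader [Washburn and Wood, 1995] and for attacks on network components [Bahamondes and Dahan, 2024], with the aim of computing equilibria. We know of no earlier worst-case analysis of the value of randomization for capacitated flows under imperfect inspection.

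Several of our tools come from the study of cut problems. Paying a harmonic sum for one cut per level resembles the algorithms for firefighting on layered graphs [Chalermsook and Chuzhoy, 2010; Anshelevich *et al.*, 2012]. High-dimensional grids give the integrality gap for directed multicut [Saks *et al.*, 2004]. The clocks of Section 5 adapt the length-control dictatorship tests of Lee [2017], which build on [Svensson, 2013]. In those tests every single clock yields a good cut. We change the noise so that a known clock is useless while a secret one still works. The two-way rails of Section 6 recall the gadgets of Pilipczuk and Wahlström [2018].

**Motivating Domain:** The border setting of [Guo *et al.*, 2016] has both permanent checkpoints and tactical ones whose status changes daily. When inspections can fail, a back road that is inspected once may deliver as much as a highway that is inspected many times. The defender must therefore protect many scales of capacity at once. We will see that a secret checkpoint can serve all these scales together, while visible checkpoints must be divided among them.

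## 2 Preliminaries

An *NFIG* instance consists of a directed or undirected graph $G=(V,E)$ with capacities $c_e$, a source $s$, a sink $t$, a set $I$ of *stations* at nodes or edges, and a number $k\ge1$ of resources. Let $F>0$ be the maximum flow value, and let $c(N)$ be the total capacity of an edge set $N$. Unless stated otherwise, all stations have the same inspection probability $\tau\in(0,1)$. We write $q=1-\tau$.

**Strategies:** A *deployment* is a vector $S\in\mathbb Z_{\ge0}^I$, with size $|S|=\sum_iS_i$. It is *simple* if every $S_i\le1$. Placing several resources at one station is called *stacking*. The defender's pure strategies in the game are the simple deployments of size at most $k$. The attacker chooses a flow $\mathbf f=\langle f_p\rangle$ on $s$-$t$ paths that respects the capacities.

**Utility:** A path $p$ receives $S(p)=\sum_{i\in p}S_i$ *hits*. The game is zero-sum, and
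$$U_a(S,\mathbf f)=\sum\nolimits_pf_p\,q^{S(p)},\qquad \mathrm{val}(S)=\max\nolimits_{\mathbf f}U_a(S,\mathbf f).$$

**Equilibrium:** The value of the game is $Z=\min_{\mathbf x}\max_{\mathbf f}\sum_Sx_SU_a(S,\mathbf f)$, where $\mathbf x$ ranges over mixed strategies. Since $q^kF\le Z\le F$, we can write $Z=q^\rho F$ with $0\le\rho\le k$.

**Fixed Deployments:** For $\lambda>0$, let $D_\lambda$ be the least value of a simple deployment of size at most $\lambda k$. Let $D^+_\lambda\le D_\lambda$ be the least value when stacking is allowed. For a given $\tau$, let $\gamma(\lambda)$ be the infimum of the numbers $\gamma\ge0$ for which
$$D_\lambda/F=O\big((Z/F)^{1-\gamma}\big)$$
holds uniformly over all networks and all $k$. Define $\gamma^+(\lambda)$ from $D^+_\lambda$ in the same way. If fixed deployments matched the equilibrium up to a constant factor, these numbers would be 0.

Let $\nu(\lambda)$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $\lambda$. This function is continuous and equals $\mathrm e^\lambda$ for $\lambda\le1$. Wald's identity gives $\nu(\lambda)\le2(1+\lambda)$.

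**Theorem 1.** *For every common inspection probability $\tau\in(0,1)$ and every $\lambda>0$,*
$$\gamma^+(\lambda)=\mathrm e^{-\lambda}\qquad\text{and}\qquad\frac1{\nu(\lambda)}\le\gamma(\lambda)\le\frac1{1+\lambda}.$$
*Moreover, $\gamma(\lambda)=\mathrm e^{-\lambda}$ for $\lambda\le1/4$. The lower bounds hold on directed acyclic networks.*

Stacking can also be expressed within the original model. Suppose every station is replaced by $\lceil\lambda k\rceil$ stations in series. Then simple deployments can imitate stacked ones, $F$ and $D^+_\lambda$ are unchanged, and $Z$ does not increase. On such instances, $\mathrm e^{-\lambda}$ is therefore exact for simple deployments at every $\lambda$.

All proofs are collected in Appendix A.

## 3 Solution Approach

This section constructs good fixed deployments. We may assume that $G$ is directed and that all stations are on edges. Indeed, a node station can be split into an edge. An undirected edge can be replaced by a new directed edge that is entered from, and leads to, both of its ends. With large capacities on the auxiliary edges, these changes preserve the game.

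### 3.1 Cut Formulation

A low equilibrium value forces the network to have cuts made of few stations and little other capacity.

**Proposition 2.** *Let $a>0$, let $S$ be a simple deployment, and let $H$ be a subgraph whose $s$-$t$ paths all receive at most $y$ hits from $S$. There are a set $C$ of stations not operated by $S$ and an edge set $N$ such that $C\cup N$ meets every $s$-$t$ path of $H$, and*
$$|C|\le k/a,\qquad c(N)\le Zq^{-y-a}.$$

We call such a pair $\mathit{Cut}(H,S,y,a)$. The defender will operate $C$ and accept the flow through $N$. The next statement accounts for that flow.

**Proposition 3.** *Suppose that for each $0\le i\le n$, every $s$-$t$ path avoiding $N_0\cup\dots\cup N_{i-1}$ receives at least $i$ hits from $S$. Then $\mathrm{val}(S)\le\sum_{i<n}q^ic(N_i)+q^nF$.*

### 3.2 Layered Cuts

Algorithm 1 adds one cut per round. Later rounds can tolerate larger sets $N_i$, because the flow charged to them has already been inspected $i$ times.

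> **Algorithm 1:** Layered Cuts $(g,n)$
>
> 1. Set $S\leftarrow0$.
> 2. For $i=0,\dots,n-1$:
>    - With stacking, set $(C_i,N_i)\leftarrow\mathit{Cut}(G,0,0,g+i)$.
>    - Without stacking, give the edges of $G-\bigcup_{l<i}N_l$ the lengths $S$. Let $H$ be the subgraph of edges that are tight for the distances from $s$ if the $s$-$t$ distance is $i$, and the empty graph otherwise. Set $(C_i,N_i)\leftarrow\mathit{Cut}(H,S,i,g)$.
>    - Add one resource to each station of $C_i$.
> 3. Return $S$.

**Theorem 4.** *With suitable $g$ and $n$, Algorithm 1 gives*
$$D^+_\lambda\le\frac{\rho+1}q\,Z\Big(\frac FZ\Big)^{\mathrm e^{-\lambda}},\qquad D_\lambda\le\frac{\rho+1}q\,Z\Big(\frac FZ\Big)^{1/(1+\lambda)}.$$

In particular, $k$ fixed checkpoints at distinct stations can hold the surviving flow to $\sqrt{FZ}$, up to the factor $(\rho+1)/q$.

### 3.3 Disjoint Cuts for Small Budgets

Stacking is needed only when two of the cuts $C_i$ share a station. For small budgets, a correlated random choice keeps them disjoint at no loss in the exponent.

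**Theorem 5.** *If $\lambda\le1/4$, then $\gamma(\lambda)\le\mathrm e^{-\lambda}$.*

**Comparison with Perfect Inspection:** For $\tau=1$, one cut suffices. Let $K\ge k$ be an integer, take $A>Z(K+1)/(K+1-k)$, and cap each station's capacity at $A/(K+1)$. A flow of value $A$ would deliver more than $Z$ against any $k$ stations. Hence some cut has capacity below $A$, and it contains at most $K$ capped stations. Operating them leaves less than $A$. For $K=k$ this recovers the factor $k+1$ of Bertsimas *et al.* [2016], and for $K=2k$ it gives a factor below 2. By Theorem 1, no constant multiple of the budget gives a constant factor when $\tau<1$.

## 4 Graded Tubes

We now turn to lower bounds. This section builds a graph in which different scales of capacity require different cuts.

Fix an integer $r\ge2$. Let $T$ be a large perfect square, and put $L=T^2$ and $W=T^{3/2}$. Asymptotic notation in this construction refers to $T\to\infty$. The *tube* is
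$$\Omega=\{0,\dots,L\}\times\{0,\dots,W\}^{r-1}.$$
A point $z$ is *inner* if $z_1<L$, and its *$j$-prefix* is $(z_1,\dots,z_j)$. Let $\mathbf e_i$ be the unit vectors, and let $\mathbf v_j=\mathbf e_1-\mathbf e_2-\dots-\mathbf e_j$. For $1\le j\le r$, a pair $(z,z')$ with $z$ inner is:

- a *$j$-step* if the $j$-prefix of $z'-z$ is one of $\mathbf e_2,\dots,\mathbf e_j,\mathbf v_j$;
- a *$j$-leap* if that prefix is one of $W\mathbf e_2,\dots,W\mathbf e_j$.

The remaining coordinates may change arbitrarily. Steps and leaps are *links*, and the *grade* of a link is the largest $j$ for which it qualifies. The number $P$ of links is polynomial in $T$. Every link increases $z$ lexicographically, so there are no directed cycles.

A *route* is a path of links from $z_1=0$ to $z_1=L$. Its grade is the least grade of its links. Higher grades will receive larger capacities, but their routes are longer. To see this, put $h_j(z)=jz_1+z_2+\dots+z_j$. Among links of grade at least $j$, a step raises $h_j$ by 0 or 1, and a leap raises it by 0 or $W$. A route of grade at least $j$ therefore satisfies
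$$\#\text{steps}+W\cdot\#\text{leaps}\ \ge\ jL-rW.\tag{1}$$

Given nonnegative integer weights $w$ on the inner points, the *cost* of a route is the total weight of its inner points plus $\sqrt T+1$ for each leap. By (1), the fractional weight $1/T$ on every point would make routes of grade $j$ cost about $jT$ or more, for all $j$ at once. Integer weights cannot do this.

**Proposition 6.** *Fix $\lambda>0$ and let $T$ be large enough. For any nonnegative integer weights $w$ with average at most $\lambda/T$, there are numbers $0=\mu_0\le\mu_1\le\dots\le\mu_r\le\lambda$ such that for every $1\le j\le r$:*

*(a) some leap-free route of grade at least $j$ costs at most $T\big(1+\sum_{i=0}^{j-1}(\mu_j-\mu_i)\big)$;*

*(b) if $w\le1$, some route of grade at least $j$ costs at most $T\big(1+\lambda+\sum_{i=1}^{j-1}\min\{1,\mu_j-\mu_i\}\big)$.*

**Proposition 7.** *Let $0=\mu_0\le\dots\le\mu_r\le\lambda$ and $r\ge\mathrm e^\lambda$. Then:*

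*(a) some $1\le j\le r$ has $j-\sum_{i=0}^{j-1}(\mu_j-\mu_i)\ge r\mathrm e^{-\lambda}-2$;*

*(b) some $1\le j\le r$ has $j-\sum_{i=1}^{j-1}\min\{1,\mu_j-\mu_i\}\ge r/\nu(\lambda)$.*

## 5 Secret Clocks

Opening the points of the tube independently gives each route the right expected number of hits, but fluctuations in that number help the attacker. We remove the fluctuations by attaching many clocks to each point.

Put $\varepsilon=q^{rT}/P$. Choose an integer $R\ge P$ with $\exp(-\varepsilon^2R/2)<1/(4T)$, and let $X=(\mathbb Z/T\mathbb Z)^R$. Write $x\to x'$ if $x'_l=x_l+1$ for all but at most $\varepsilon R$ indices $l$. Put $c_j=q^{-jT}$.

The network has a node $(z,x)$ for every $z\in\Omega$ and $x\in X$. This node is a station when $z$ is inner. The edges are directed, as follows.

- For each step $(z,z')$ of grade $j$ and each $x$, join $(z,x)$ to a new node. Join that node to every $(z',x')$ with $x\to x'$. These edges have capacity $c_j/|X|$.
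- For each leap $(z,z')$ of grade $j$, create one path of $\sqrt T+1$ new node stations. Join every $(z,x)$ to its first node, and join its last node to every $(z',x')$. All these edges have capacity $c_j$.
- Join $s$ to all nodes $(z,x)$ with $z_1=0$, and join those with $z_1=L$ to $t$, with capacity $c_r$.

The network is acyclic, and each $s$-$t$ path projects to a route. The randomizing defender picks a uniform index $l$. She operates all stations on leaps and all stations $(z,x)$ with $x_l=0$. We take $k$ to be the size of this deployment.

**Proposition 8.** *In this instance, $F\le Pq^{-rT}$ and $Z\le2rPq^{-r\sqrt T-1}$.*

An attacker who knows the deployment can reset the relevant clocks. A fixed defender is thus reduced to choosing integer weights on the tube.

**Proposition 9.** *Fix $\lambda'>\lambda$ and let $T$ be large enough. Every deployment $S$ with $|S|\le\lambda k$ yields nonnegative integer weights $w$ with average at most $\lambda'/T$, and with $w\le1$ if $S$ is simple, such that the following holds. If a route has grade at least $j$ and cost $y$, and either the route is leap-free or $S$ is simple, then $\mathrm{val}(S)\ge q^{y-jT}/(2T)$.*

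Propositions 6–9 give the lower bounds of Theorem 1.

## 6 Analytical Evaluation on Smaller Networks

The networks of Section 5 are doubly exponential in $T$. This section shows that large gaps also occur in much smaller networks. Like the earlier ones, they use capacities of very different sizes.

**Few Resources.** Two capacity values already produce an exponential gap.

**Theorem 10.** *For every $\tau\in(0,1)$ and every positive multiple $k$ of 4, there is a directed instance with $O(k^2/q)$ nodes in which $D_1/Z\ge q^{-\lceil k/12\rceil}/(2k)$.*

For $k=4$ the ratio is at least $1/(8q)$. Since $D_1/Z\le q^{-k}$ always holds, the worst ratio for fixed $\tau$ is $q^{-\Theta(k)}$.

**Scalability of CCG.** A mixed strategy supported on $M$ deployments plays one of them with probability at least $1/M$, so it concedes at least $D_1/M$. *CCG* adds one deployment per iteration. Fix $\tau$ and start it with polynomially many deployments. On the instances of Theorem 10, it needs $2^{\Omega(k)}$ iterations even to come within a factor $2^{o(k)}$ of $Z$. Exponential lower bounds for the double oracle method are known in other classes of games [Zhang and Sandholm, 2024].

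**Two-Way Roads.** Without clocks, the tube gives a weaker exponent but needs no directions.

**Theorem 11.** *For every $\tau\in(0,1)$, $\lambda>0$ and $0\le\gamma<q^{\lambda/\tau}$, there is a sequence of undirected instances with node stations in which $D^+_\lambda/(Z^{1-\gamma}F^\gamma)\to\infty$. Their number of nodes is polynomial in $\log(F/Z)$.*

The threshold $q^{\lambda/\tau}$ tends to $\mathrm e^{-\lambda}$ as $\tau\to0$. For $\lambda=1$ and $\tau=1/2$, the middle of the range used in the experiments of Guo *et al.* [2016], it equals $1/4$.

## 7 Conclusion

With a common inspection probability below 1, giving up randomization can cost a fixed power of the surviving fraction, and no constant increase in budget removes this loss. We determined the power exactly when stacking is allowed, and for small budgets when it is not. For simple deployments with $\lambda>1/4$, our bounds on $\gamma(\lambda)$ differ by a factor of at most two. In particular, we only know that $1/\mathrm e\le\gamma(1)\le1/2$. The exact exponents for undirected networks and for unequal inspection probabilities also remain open.

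## A Proofs

### A.1 Upper Bounds

**Proof of Proposition 2.** Take $A>Zq^{-y-a}$. Replace the capacity of each station $e$ not operated by $S$ with $\min\{c_e,Aa/k\}$. Suppose $H$ still carries a path flow $\mathbf f$ of value $A$.

Let $S'$ be any pure strategy. The stations that it shares with $S$ contribute at most $Ay$ to $\sum_pf_pS'(p)$. Its other stations contribute at most $k\cdot Aa/k$. By Jensen's inequality, $U_a(S',\mathbf f)\ge Aq^{y+a}>Z$ for every $S'$, which contradicts the definition of $Z$.

So $H$ has a cut whose new capacity is below $A$. Let $C$ consist of its edges whose capacity was lowered, and let $N$ be the rest. Then $|C|<k/a$ and $c(N)<A$. There are finitely many pairs $(C,N)$, so the claim follows as $A$ decreases to $Zq^{-y-a}$. ∎

**Proof of Proposition 3.** Group the paths by the least $i$ for which they meet $N_i$. The paths in group $i$ carry at most $c(N_i)$ in total and receive at least $i$ hits each. The paths in no group carry at most $F$ and receive at least $n$ hits each. ∎

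**Proof of Theorem 4.** Both versions of the algorithm give $c(N_i)\le Zq^{-g-i}$. We first check the hypothesis of Proposition 3.

With stacking, a path avoiding $N_0,\dots,N_{i-1}$ meets each of $C_0,\dots,C_{i-1}$, so it receives at least $i$ hits.

Without stacking, suppose that before round $i$ every path avoiding $N_0,\dots,N_{i-1}$ receives at least $i$ hits. Those receiving exactly $i$ hits are precisely the $s$-$t$ paths of $H$, so Proposition 2 applies. If such a path also avoids $N_i$, it gains a hit in $C_i$. The deployment stays simple, because no station of $C_i$ was operated before.

In both versions, therefore,
$$\mathrm{val}(S)\le nZq^{-g}+Zq^{n-\rho}.\tag{2}$$

With stacking, take $g=1+\rho\mathrm e^{-\lambda}$ and $n=\lfloor\rho(1-\mathrm e^{-\lambda})\rfloor$. If $n\ge1$, then
$$|S|\le\sum_{i<n}\frac k{g+i}\le k\ln\frac{g+n-1}{g-1}\le\lambda k.$$
Since $n-\rho\ge-g$, the right side of (2) is at most $(\rho+1)Zq^{-g}$.

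Without stacking, take $g=\rho/(1+\lambda)$ and $n=\lfloor\lambda g\rfloor$. If $n\ge1$, then $|S|\le nk/g\le\lambda k$. Since $n-\rho\ge-g-1$, the right side of (2) is at most $(\rho+1)Zq^{-g-1}$.

When $n=0$, the empty deployment satisfies (2). Substituting $q^{-\rho}=F/Z$ gives both bounds. ∎

**Proof of Theorem 5.** Let $m_e\in[0,1]$ be the probability that $e$ is operated in equilibrium, with $m_e=0$ if $e$ is not a station. Then $\sum_em_e\le k$. By Jensen's inequality, $\sum_pf_pq^{m(p)}\le Z$ for every feasible flow. For $d\in\mathbb R^V$, put
$$\psi(d)=\sum\nolimits_{e=(u,v)}c_e\big(d(v)-d(u)-m_e\big)^+.$$
For each positive integer $a$, let $d_a$ minimize $\psi$ subject to $d(s)=0$ and $d(t)=a$. Minimum-cost flow duality and the inequality $y\le q^{-y}/\ln(1/q)$ give
$$\psi(d_a)=\max_{\mathbf f}\sum\nolimits_pf_p\big(a-m(p)\big)\le Zq^{-a}/\ln(1/q).$$

We may choose the minimizers so that $d_a\le d_{a+1}\le d_a+1$. Indeed, $\psi$ is a sum of convex functions of differences. It is therefore submodular under pointwise maximum and minimum, and unchanged by adding a constant. If $d$ is a minimizer for $a+1$, these properties show that $\max\{d,d_a\}$ is one too, and then that $\min\{\max\{d,d_a\},d_a+1\}$ is one.

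Fix $0<\lambda'<\lambda$. Put $g=\lceil\rho\mathrm e^{-\lambda'}\rceil+9$ and $n=\lfloor\rho(1-\mathrm e^{-\lambda'})\rfloor$. Then $n\le(\mathrm e^{1/4}-1)g\le g/3$, and $\sum_{i<n}1/(g+i)\le\ln(1+n/(g-1))\le\lambda'$.

Draw $\xi$ uniformly from $[0,1)$. For $0\le i<n$ and $a=g+i$, let $\eta_i$ be the fractional part of $\xi+2i/g$. The threshold $\theta_i=a\eta_i$ is uniform on $[0,a)$. Place an edge $e=(u,v)$

- in $C_i$ if $d_a(u)\le\theta_i<d_a(u)+m_e$;
- in $N_i$ if $d_a(u)+m_e\le\theta_i<d_a(v)$.

Every $s$-$t$ path meets $C_i\cup N_i$. Also $\mathbb E|C_i|\le k/a$ and $\mathbb E\,c(N_i)\le\psi(d_a)/a$.

The sets $C_i$ are pairwise disjoint. A station in both $C_i$ and $C_{i+b}$, with $b\ge1$, would force $-1<\theta_{i+b}-\theta_i<b+1$. If $\eta_{i+b}=\eta_i+2b/g$, this difference is at least $2b\ge b+1$. Otherwise $\eta_{i+b}=\eta_i+2b/g-1$, and with $a=g+i$ the difference is at most
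$$2(a+b)b/g-a\le8g/9-g\le-1.$$

Let $S$ be the simple deployment $\bigcup_iC_i$. Then $\mathbb E|S|\le\lambda'k$ and $\mathbb E\sum_iq^ic(N_i)\le\lambda'Zq^{-g}/\ln(1/q)$. By Markov's inequality, some outcome has both $|S|\le\lambda k$ and $\sum_iq^ic(N_i)=O(Zq^{-g})$, with a constant depending only on $\tau,\lambda,\lambda'$. Also $q^nF\le Zq^{-g}$. Proposition 3 gives $\gamma(\lambda)\le\mathrm e^{-\lambda'}$. Now let $\lambda'$ increase to $\lambda$. ∎

### A.2 Tubes

**Proof of Proposition 6.** For inner $z$ and $i\ge1$, let $M_i(z)$ be the least weight of a point with the same $i$-prefix as $z$. Put $M_0=0$. Then $M_0\le M_1\le\dots\le M_r=w$. Let $\mu_i$ be $T$ times the average of $M_i$ over the inner points.

Fix $j$ and work in the set of $j$-prefixes. From an inner prefix $z$, allow the moves $\mathbf e_2,\dots,\mathbf e_j,\mathbf v_j$ at cost $M_j(z)$. For part (b), also allow $W\mathbf e_2,\dots,W\mathbf e_j$ at cost $M_j(z)+\sqrt T+1$. Let $y$ be the least cost of a walk from $z_1=0$ to $z_1=L$. Extending each prefix to a point of least weight turns this walk into a route of grade at least $j$ and cost $y$. It remains to bound $y$.

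Let $\varphi(z)$ be the smaller of $y$ and the distance from $\{z_1=0\}$ to $z$. Then $\varphi=0$ where $z_1=0$, and $\varphi=y$ where $z_1=L$. A move raises $\varphi$ by at most its cost. Write $\varphi(B)$ for the sum of $\varphi$ over a set $B$. For $1\le i\le j$, consider the integer boxes
$$B_i=[0,L-1]\times[1,W]^{i-1}\times[0,W-1]^{j-i}.$$
They satisfy $B_i=B_{i-1}+\mathbf e_i$ for $i\ge2$, and $B_j+\mathbf v_j=B_1+\mathbf e_1$. Hence
$$yW^{j-1}=\varphi(B_1+\mathbf e_1)-\varphi(B_1)=\sum\nolimits_{i=1}^j\Delta_i,\tag{3}$$
where $\Delta_1=\varphi(B_j+\mathbf v_j)-\varphi(B_j)$ and $\Delta_i=\varphi(B_i)-\varphi(B_{i-1})$ for $i\ge2$.

Put $Q=T(W+1)^{j-1}$. For $i\le j$, the sum of $M_i$ over all inner prefixes is $\mu_iQ$. In particular, $\Delta_1\le\mu_jQ$.

For $i\ge2$, the term $\Delta_i$ is a sum over $LW^{j-2}$ disjoint lines parallel to $\mathbf e_i$. Each line contributes the difference of $\varphi$ between its two ends, and $M_{i-1}$ is constant on it.

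- A line with $M_{i-1}=0$ contributes at most the sum of $M_j-M_{i-1}$ along it.
- On every other line $M_{i-1}\ge1$, by integrality. There are at most $\mu_{i-1}Q/(W+1)$ such lines, and each contributes at most $y$.

Therefore
$$\Delta_i\le Q\big(\mu_j-\mu_{i-1}+\lambda y/W\big).\tag{4}$$
Substituting into (3) gives
$$y\le(1+o(1))\,T\Big(\sum\nolimits_{i=0}^{j-1}(\mu_j-\mu_i)+r\lambda y/W\Big).$$
Since $T/W\to0$, we get $y=O(T)$ and so $y/W=o(1)$, uniformly in $w$. This proves (a).

In part (b), a single leap joins the ends of each line at cost at most $\sqrt T+2$. So for $i\ge2$ we also have $\Delta_i\le LW^{j-2}(\sqrt T+2)=(1+o(1))Q$. Using the smaller of this bound and (4) in (3) yields
$$y/T\le\mu_j+\sum\nolimits_{i=1}^{j-1}\min\{1,\mu_j-\mu_i\}+o(1).$$
This proves (b). ∎

**Proof of Proposition 7.** (a) Put $\beta_j=\sum_{i=0}^{j-1}(\mu_j-\mu_i)\ge0$ and $\beta_0=0$. Then $\beta_j-\beta_{j-1}=j(\mu_j-\mu_{j-1})$, so
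$$\mu_r=\sum_{j=1}^r\frac{\beta_j-\beta_{j-1}}j=\sum_{j=1}^{r-1}\frac{\beta_j}{j(j+1)}+\frac{\beta_r}r.$$
This expression increases in every $\beta_j$. Let $g=\lfloor r\mathrm e^{-\lambda}\rfloor-1\ge0$. If $\beta_j\ge(j-g)^+$ for all $j$, then
$$\mu_r\ge\sum_{j=g+1}^r\frac1j\ge\ln\frac{r+1}{g+1}>\lambda,$$
a contradiction. So some $j$ has $j-\beta_j>g\ge r\mathrm e^{-\lambda}-2$.

(b) Define $\Psi(u)=\sum_{i\ge1:\,\mu_i\le u}(1-u+\mu_i)^+$. It vanishes for $u<\mu_1$. Otherwise, if $j$ is the last index with $\mu_j\le u$, then
$$\Psi(u)\le\sum_{i=1}^j(1-\mu_j+\mu_i)^+=j-\sum_{i=1}^{j-1}\min\{1,\mu_j-\mu_i\}.$$
It thus suffices to show that $\sup\Psi\ge r/\nu(\lambda)$.

Let $0=\xi_0,\xi_1,\dots$ be the partial sums of independent uniform $[0,1]$ variables. For each $1\le i\le r$, almost surely exactly one $l$ satisfies $\xi_l\le\lambda-\mu_i<\xi_{l+1}$. Given $\xi_l$, the expected number of indices $i$ assigned to $l$ is $\Psi(\lambda-\xi_l)$. Hence
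$$r=\sum_{l\ge0}\mathbb E\,\Psi(\lambda-\xi_l)\le\sup\Psi\cdot\sum_{l\ge0}\Pr[\xi_l\le\lambda]=\nu(\lambda)\sup\Psi,$$
as required. ∎

### A.3 Clocks and the Main Theorem

**Proof of Proposition 8.** The paths whose routes use a given link of grade $j$ carry at most $c_j$ in total. Hence $F\le Pc_r$, and the paths whose routes have grade exactly $j$ carry at most $Pc_j$.

Fix one such path. It has at most $P$ steps. So with probability at least $1-\varepsilon P=1-q^{rT}$, the chosen coordinate $x_l$ increases by one on every step. In that event, a run of $\sigma$ consecutive steps has at least $\lfloor\sigma/T\rfloor$ operated stations among its starting nodes. If the route has $b$ leaps, it has at most $b+1$ maximal runs. By (1), the number of hits is then at least
$$\frac{\#\text{steps}}T-(b+1)+b(\sqrt T+1)=\frac{\#\text{steps}+bW}T-1\ge jT-r\sqrt T-1.$$
The path's expected surviving fraction is at most $q^{jT-r\sqrt T-1}+q^{rT}\le2q^{jT-r\sqrt T-1}$. Multiply by $Pc_j$ and sum over $j$. ∎

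**Proof of Proposition 9.** We use the bounded differences inequality [McDiarmid, 1989]. Suppose a function of $R$ independent variables changes by at most 1 when one variable changes. Then it exceeds its mean by $b\ge0$ or more with probability at most $\exp(-2b^2/R)$, and the same holds for falling below the mean.

Apply this to the Hamming distance from a subset of $X$. If two subsets are at distance at least $\varepsilon R$, this function differs from its mean by at least $\varepsilon R/2$ throughout one of them. That subset has density at most $\exp(-\varepsilon^2R/2)<1/(4T)$. Translating one subset by $(1,\dots,1)$ gives:

(∗) If $A,A'\subseteq X$ both have density at least $1/(4T)$, then $x\to x'$ for some $x\in A$ and $x'\in A'$.

For inner $z$, let $w(z)$ be the least integer for which $A_z=\{x:S_{(z,x)}\le w(z)\}$ has density at least $1/T$. Put $A_z=X$ for the other points. Clearly $w\le1$ if $S$ is simple.

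At least a fraction $1-1/T$ of the nodes $(z,x)$ hold $w(z)$ or more resources. So $(1-1/T)|X|\sum_zw(z)\le\lambda k$. Let $n_0\ge T^2$ be the number of inner points. Since $|X|\ge P$,
$$k\le n_0|X|/T+P(\sqrt T+1)=(1+o(1))\,n_0|X|/T.$$
Thus $w$ has average at most $\lambda'/T$ for large $T$.

Let $z^0,\dots,z^\ell$ be the given route. A *chain* is a sequence $x^0\to\dots\to x^\ell$ with $x^i\in A_{z^i}$. We claim that there are at least $|X|/(2T)$ chains, no two of which agree in any position.

If not, Menger's theorem lets us destroy all chains by deleting fewer than $|X|/(2T)$ elements in total from the sets $A_{z^i}$. Each set keeps density at least $1/(2T)$. Suppose the elements reachable in position $i$ have density at least $1/(4T)$, as they do for $i=0$. By (∗), the elements of $X$ with no predecessor among them have density below $1/(4T)$. So the elements reachable in position $i+1$ again have density at least $1/(4T)$. By induction a chain survives, a contradiction.

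Each of the disjoint chains determines an $s$-$t$ path. Send $c_j/|X|$ along each. This flow is feasible: only the paths built for leaps are shared, and they carry at most $|X|$ chains. Its value is at least $c_j/(2T)$. Each path receives at most $w(z^i)$ hits at $(z^i,x^i)$, and at most $\sqrt T+1$ hits per leap when $S$ is simple. So it receives at most $y$ hits, and $\mathrm{val}(S)\ge c_jq^y/(2T)$. ∎

**Proof of Theorem 1.** The upper bounds follow from Theorems 4 and 5, since $\rho+1=O((F/Z)^\eta)$ for every $\eta>0$.

For the lower bounds, fix $\lambda'>\lambda$ and $r\ge\mathrm e^{\lambda'}$. Apply Proposition 9, and then Propositions 6 and 7 with $\lambda'$ in place of $\lambda$. For large $T$,
$$D^+_\lambda\ge\frac{q^{-(r\mathrm e^{-\lambda'}-3)T}}{2T},\qquad D_\lambda\ge\frac{q^{-(r/\nu(\lambda')-1-\lambda')T}}{2T}.$$
By Proposition 8, $Z^{1-\gamma}F^\gamma\le q^{-\gamma rT-o(T)}$ for $0\le\gamma\le1$.

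If $\gamma<\mathrm e^{-\lambda}$, choose $\lambda'$ close to $\lambda$, and then $r$ so large that $r\mathrm e^{-\lambda'}-3>\gamma r$. Then $D^+_\lambda/(Z^{1-\gamma}F^\gamma)\to\infty$ as $T\to\infty$. The same argument applies to $D_\lambda$ when $\gamma<1/\nu(\lambda)$. Finally, $\nu(\lambda)=\mathrm e^\lambda$ for $\lambda\le1/4$, so this lower bound matches Theorem 5. ∎

### A.4 Smaller Networks

**Proof of Theorem 10.** Put $n=k/4$ and $m=\lceil n/q\rceil$. We connect $n$ copies of the following gadget in series.

The gadget has two rails, $u_0a_1u_1\cdots a_mu_m$ and $v_0b_1v_1\cdots b_mv_m$, with edges in both directions. One-way rungs lead from $u_l$ to $v_l$ for $0\le l\le m$, and from $u_l$ to $v_{l+1}$ for $l<m$. The entry node has a *narrow* edge to $u_0$ and a two-edge path through a node $\sigma$ to $u_m$. The exit node is reached by a narrow edge from $v_m$ and by a two-edge path from $v_0$ through a node $\sigma'$. The stations are $\sigma$, $\sigma'$ and all $a_i,b_i$. Narrow edges have capacity $q^{-n}$, and all other edges have capacity $q^{-3n}$.

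A *passage* is a path from entry to exit. It uses exactly one rung $(u_l,v_{l'})$.

- If it uses both narrow edges, its stations are $a_1,\dots,a_l$ and $b_{l'+1},\dots,b_m$.
- If it uses neither, its stations are $\sigma$, $\sigma'$, $a_{l+1},\dots,a_m$ and $b_1,\dots,b_{l'}$.
- Otherwise it contains $\sigma$ or $\sigma'$.

*Randomized defense.* In each gadget independently, operate $\sigma,\sigma',a_i,b_i$ for a uniform $i\in\{1,\dots,m\}$. A passage with no narrow edge always receives at least three hits. Any passage receives a hit with probability at least $1-1/m$.

The paths with no narrow edge carry at most $q^{-3n}$, so they deliver at most 1. The other paths carry at most $2nq^{-n}$, and their expected surviving fraction is at most $(q+1/m)^n\le\mathrm eq^n$. Hence $Z\le1+2\mathrm en\le2k$.

*Fixed defense.* Consider a simple deployment with $\kappa$ stations in one gadget. Let $y$ be the fewest hits on any passage, and let $y'$ be the fewest on a passage with no narrow edge. The passage through $u_0,v_0,\sigma'$ shows that $y\le1$. We claim that $y'+2y\le\kappa$.

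This is clear if $y=0$. Suppose $y=1$. The passage with both narrow edges and rung $(u_m,v_m)$ shows that some $a_i$ is operated. Take the least such $i$. The passage with both narrow edges and rung $(u_{i-1},v_i)$ shows that some $b_j$ with $j>i$ is operated. The passage with no narrow edge and rung $(u_i,v_i)$ misses both $a_i$ and $b_j$. So $y'\le\kappa-2$, as claimed.

Let $Y$ and $Y'$ be the sums of $y$ and $y'$ over all gadgets. Then $Y'+2Y\le4n$. With $g=\lceil n/3\rceil$, either $Y\le n-g$ or $Y'\le3n-g$, since otherwise $Y'+2Y\ge5n-3(g-1)>4n$. In either case a single path delivers at least $q^{-g}$. Hence $D_1\ge q^{-\lceil k/12\rceil}$. ∎

**Proof of Theorem 11.** Use the points of $\Omega$ as nodes and the $n_0$ inner points as stations. Make each step of grade $j$ an undirected edge of capacity $\mathrm e^{\tau jT}$, and omit the leaps. Join $s$ to the points with $z_1=0$, and $t$ to those with $z_1=L$, with capacity $\mathrm e^{\tau rT}$. Put $k=n_0/T$. Then $F\le P\mathrm e^{\tau rT}$.

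Suppose the least grade on a path is $j$. Each of its steps changes $h_j$ by at most 1. So the path visits $\ell\ge jL-rW$ stations before it first reaches $z_1=L$.

Let the defender operate a uniformly random set of $k$ stations. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement [Hoeffding, 1963, Theorem 4]. So the path's expected surviving fraction is at most
$$(1-\tau\ell/n_0)^k\le\mathrm e^{-\tau\ell/T}\le\mathrm e^{-\tau jT+\tau r\sqrt T}.$$
The paths with least grade $j$ carry at most $P\mathrm e^{\tau jT}$. Summing over $j$ gives $Z\le rP\mathrm e^{\tau r\sqrt T}=\mathrm e^{o(T)}$.

Now let $|S|\le\lambda k$, and put $\theta=\ln(1/q)/\tau$. A leap-free route of grade at least $j$ and cost $y$ delivers at least $\exp(\tau T(j-\theta y/T))$. Apply Proposition 6(a) with $w=S$. Then apply Proposition 7(a) to the numbers $\theta\mu_i$, taking $r\ge\mathrm e^{\theta\lambda}$. This gives
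$$D^+_\lambda\ge\exp\big(\tau T(r\mathrm e^{-\theta\lambda}-2-\theta)\big).$$
Since $\mathrm e^{-\theta\lambda}=q^{\lambda/\tau}>\gamma$, we can fix $r$ with $r\mathrm e^{-\theta\lambda}-2-\theta>\gamma r$. Then $D^+_\lambda/(Z^{1-\gamma}F^\gamma)\to\infty$. Finally, $F/Z\ge D^+_\lambda/Z\ge\mathrm e^{\Omega(T)}$, and the number of nodes is polynomial in $T$. ∎
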